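# A Baranyai Theorem for Chains and the Exact Growth Function of Decision Stumps on Ordinal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature with ordered values splits a sample along a chain of subsets. We show that, on $m$ examples with $m$ large, counting is the only obstruction to making all these splits different. More precisely, prescribe for each of any number of chains the exact cardinalities of its members. If no cardinality $k$ is requested more than $\binom mk$ times, the chains can be chosen pairwise disjoint. The analogous statement holds when every set is identified with its complement. This is a counterpart, for nested sets, of Baranyai's theorem on disjoint sets.

We deduce a closed formula for the growth function of decision stumps on any mixture of ordinal and real-valued features. It proves, for all large $m$, the equalities conjectured by Leboeuf, LeBlanc and Marchand. In particular, for large $\omega$, the VC dimension of stumps on $\omega$ ordinal features with $q$ categories each is the largest $d$ such that $2\omega\ge\binom d{\lfloor d/2\rfloor}$ and $\omega(q-1)\ge 2^{d-1}-1$.

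## 1. Introduction

Decision trees remain a standard model for tabular data, and many implementations sort each numerical feature into a limited number of bins before training. A tree therefore often acts on ordinal features. Its capacity is usually bounded recursively, starting from the tree with a single split, called a decision stump. Yet even for stumps, only upper bounds have been published for general ordinal features.

The sharpest of these is due to Leboeuf, LeBlanc and Marchand (2022). They assign a part size to each available threshold, subject to the evident counting constraints, and maximize the number of thresholds that receive one. They point out that nothing guarantees a sample on which the corresponding splits are all different, and they conjecture that one exists. The difficulty is that no threshold can be wasted: exponentially many chains of prescribed lengths may have to cover every split exactly once.

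The goal of this paper is to show that, once $m$ exceeds an absolute constant, *every* assignment that passes the count comes from a sample. The constant is very large and we do not compute it.

To do so, we let each chain descend through the Boolean lattice by deleting one element at a time. Covering a level exactly requires biasing these deletions, and such biases would normally spread to all later levels. We prevent this by changing only the *order* of two consecutive deletions. This corrects one level and leaves the distribution at every later level untouched.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the theorem on chains, and Section 5 derives the growth function and the VC dimension of stumps. Section 6 reduces the theorem to three propositions, which are proved in the appendices.

## 2. Related Work

Yıldız (2015) showed that stumps on $\omega$ binary features have VC dimension $\lfloor\log_2(\omega+1)\rfloor+1$. Gey (2018) found the VC dimension of one-sided cuts on real-valued features. Leboeuf et al. (2020) proved that, for stumps on $\omega$ real-valued features, it is the largest $d$ with $2\omega\ge\binom d{\lfloor d/2\rfloor}$. Their extended paper (2022) adds the ordinal bound discussed above. It suggests that equality there would follow from equality in the real-valued bound, but gives no reduction.

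For subsets of an $m$-set, Baranyai (1975) settled the corresponding problem on *disjoint* sets. One may prescribe the member sizes of any number of families of disjoint sets, with total at most $m$ in each family. If size $k$ is requested at most $\binom mk$ times, no set needs to be repeated. His proof uses integral flows, one element at a time, and does not preserve nesting.

For *nested* sets, the classical result is the symmetric chain decomposition of de Bruijn et al. (1951). Later work mostly prescribes the lengths of the chains. Füredi (1985) asked for a minimum chain partition whose lengths differ by at most one. Griggs (1988) conjectured that every list of lengths dominated by that of the symmetric decomposition occurs. Lonc (1991) treated chains of a fixed length, and Hsu et al. (2003) and Tomon (2015) obtained approximate forms of Füredi's conjecture. Sudakov, Tomon and Wagner (2022) proved it asymptotically for almost all chains. Nagy and Patkós (2026) study the related problem of covering all short chains by long ones.

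Our proof adapts several known devices:

- the semi-random method (Rödl, 1985);
- the restoration of exact fractional solutions by local changes (Dross, 2016; Glock et al., 2023);
- rounding along alternating cycles (Arora et al., 2002), here with the hyperbolic cosine potential (Spencer, 1977);
- the comparison of graphs by paths (Diaconis and Saloff-Coste, 1993);
- the coloring of sets by their sums (Graham and Sloane, 1980);
- the pairing of middle sets by a matching of the odd graph (Leboeuf et al., 2020).

Our result differs from the work on lengths in that it is exact and prescribes the cardinality of every member of every chain. It also holds modulo complementation, which is what stumps require.

## 3. Mathematical Setting

Write $[m]=\{1,\dots,m\}$. An example has $\omega$ features, and feature $i$ takes values in $[O_i]$, where $O_i\ge2$. We set $O_i=\infty$ for a real-valued feature. A sample is a sequence of $m$ examples, which we identify with $[m]$.

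A *decision stump* compares one feature with a threshold and assigns one of $n$ labels to each outcome. Let $T$ be the class of stumps. A *2-partition* is an unordered pair of nonempty complementary subsets of $[m]$.

**Definition 1 (Partitioning function; Leboeuf et al., 2020).** The number $\pi^2_T(m)$ is the largest number of distinct 2-partitions that threshold comparisons induce on one sample of size $m$.

The growth function, which is the largest number of labelings that $T$ produces on $m$ examples, equals $n+n(n-1)\pi^2_T(m)$. The VC dimension is the largest $d$ such that $\pi^2_T(d)=2^{d-1}-1$.

The *level* $L_k$ consists of the $k$-subsets of $[m]$, and $N_k=|L_k|=\binom mk$. For $1\le k\le m/2$, let $s_k$ be the number of 2-partitions with a part of size $k$. Thus $s_k=N_k$ if $k<m/2$, and $s_{m/2}=N_{m/2}/2$.

## 4. Chains as a Framework

Sorting the sample along a feature gives a permutation $\sigma$ of $[m]$. Let $\sigma[k]$ be the set of its first $k$ entries. The thresholds of the feature cut out a chain $\{\sigma[k]:k\in R\}$, and we call $R\subseteq[m-1]$ its *rank set*. Conversely, every such chain comes from a feature with $|R|+1$ values.

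**Theorem 2 (Chains with prescribed rank sets).** *There is an absolute constant $m_0$ such that the following holds for all $m\ge m_0$ and all $R_1,\dots,R_\omega\subseteq[m-1]$.*

*(a) If every $k$ belongs to at most $\binom mk$ of the $R_i$, there are permutations $\sigma^1,\dots,\sigma^\omega$ such that the sets $\sigma^i[k]$, for $i\in[\omega]$ and $k\in R_i$, are all distinct.*

*(b) If $\sum_i|R_i\cap\{k,m-k\}|\le s_k$ for every $1\le k\le m/2$, the permutations can be chosen so that the 2-partitions defined by these sets are all distinct.*

Both hypotheses are clearly necessary.

**Remark.** Keeping only the cardinalities $|R_i|$ in part (a) gives the conjectures of Griggs and Füredi for $m\ge m_0$. Indeed, by the Gale–Ryser theorem, Griggs's condition says exactly that there are subsets of $\{0,\dots,m\}$ with the given cardinalities which contain each $k$ a total of $\binom mk$ times. Levels $0$ and $m$ impose no constraint.

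**Remark.** Counting is no longer sufficient if one family may contain both nested and disjoint sets. For odd $m$, take $m$ families, each made of $(m-1)/2$ disjoint pairs and a singleton. Require the singleton to lie inside a pair in the last family, and outside the pairs in all the others. If no pair is repeated, the $m$ families leave $m$ different points uncovered. The only singleton available to the last family is then its uncovered point, which is forbidden.

## 5. Analysis of Decision Stumps

### 5.1 The Partitioning Function

With Theorem 2, finding the best sample becomes a maximum flow problem.

**Theorem 3 (Exact 2-partitioning function of decision stumps).** *For all $m\ge m_0$ and all $O_1,\dots,O_\omega$,*

$$
\pi^2_T(m)=\min\left\{2^{m-1}-1,\ \min_{0\le j<m/2}\left(\sum_{k=1}^j\binom mk+\sum_{i=1}^\omega\min\{O_i-1,\ m-1-2j\}\right)\right\}.
$$

*The right-hand side is an upper bound for every $m$.*

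**Proof.** Join a source to each feature $i$ with capacity $O_i-1$. Join each feature to each size $k\le m/2$ with capacity $c_k=|\{k,m-k\}|$, and join size $k$ to a sink with capacity $s_k$.

Given a sample, charge each induced 2-partition to one feature that induces it. This is a feasible flow. Conversely, an integral flow specifies rank sets with $|R_i|\le O_i-1$ that satisfy Theorem 2(b). Hence $\pi_T^2(m)$ is at most the maximum flow, with equality for $m\ge m_0$.

Put $f(c)=\sum_i\min\{O_i-1,m-1-c\}$. The minimum cut is the minimum, over sets $A$ of sizes, of $\sum_{k\in A}s_k+f(\sum_{k\in A}c_k)$. Since $N_k$ increases up to $m/2$, we may take $A=[j]$ or $A=[j]\cup\{m/2\}$ with $j<m/2$. The set of all sizes gives $2^{m-1}-1$. Any other set of the second form gives at least the average of the values for $[j]$ and $[j+1]$, because $f$ is concave and $s_{m/2}\ge N_{j+1}/2$. ∎

The greedy assignment of Leboeuf et al. (2022, Section 5.2) is a feasible flow in this network. Their ordinal upper bound is therefore attained for $m\ge m_0$, and so is their real-valued one.

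### 5.2 The VC Dimension

**Corollary 4 (Exact VC dimension of decision stumps).** *If $\omega\ge2^{m_0}$, the VC dimension of $T$ is the largest $d$ such that*

$$
\sum_{i=1}^\omega\min\{O_i-1,\ d-1-2j\}\ \ge\ \frac12\sum_{j<k<d-j}\binom dk\qquad\text{for all }0\le j<d/2.
$$

*If every $O_i$ equals $q$, these conditions reduce to $\omega(q-1)\ge2^{d-1}-1$ and $2\omega\ge\binom d{\lfloor d/2\rfloor}$.*

**Proof.** The conditions say that the formula of Theorem 3 equals $2^{d-1}-1$. They are thus necessary for shattering $d$ examples, and sufficient when $d\ge m_0$. They hold at $d=m_0$ because $\omega\ge2^{m_0}$.

When $O_i=q$, consider the two terms of the minimum separately. The first is most restrictive at $j=0$. The second compares $2\omega$ with averages of central binomial coefficients, the largest of which is $\binom d{\lfloor d/2\rfloor}$. ∎

The cases $q=2$ and $q=\infty$ are the formulas of Yıldız and of Leboeuf et al. Between them, about $\sqrt{\pi d/2}$ categories per feature already give exactly the VC dimension $d$ of real-valued features.

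## 6. Analysis of General Chain Systems

We now reduce Theorem 2 to three propositions. The first fixes the few chains that reach the extreme levels. The second starts the others at the middle level, and the third moves them outward.

### 6.1 Rows, Ends and Sheets

Let $h=\lfloor m/2\rfloor$ and call each index $i$ a *row*. A row has a left *end* and a right *end*. Their *positions* at level $k\le h$ are the sets of the first $k$ and of the last $k$ entries of $\sigma^i$. The left end *uses* level $k$ if $k\in R_i$, and the right end uses it if $m-k\in R_i$.

In case (a), the left ends form one *sheet* and the right ends form another. In case (b), all ends form one sheet. In both cases, at most $N_k$ ends of a sheet use level $k$. We must avoid *conflicts*, that is, two ends of one sheet having the same position at a level they both use. By adding rows with one-element rank sets, we may assume that exactly $N_k$ ends of each sheet use level $k$. Discarding empty rows leaves at most $2^m$ rows.

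Fix $r=200$ and a sufficiently small constant $\rho>0$, and let $m$ be sufficiently large. The letter $C$ denotes absolute constants independent of $\rho$, whereas $O$, $\Omega$ and $\Theta$ may depend on $\rho$. Put $K=\lceil\rho m\rceil$ and $J=\lceil\sqrt m\rceil$. Level $k$ is *shallow* if $K\le k<K+J$ and *deep* if $K+J\le k\le h$.

The *distance* between two sets is the size of their symmetric difference, and *neighbors* are at distance 1. We write $y+a$ and $y-a$ for adding and deleting an element. A descending path deletes one element per step.

### 6.2 The Outer Rows

**Proposition 5 (Outer rows).** *One can declare some rows outer, including all those that use a level below $K$, and choose their permutations without conflict, so that the following holds. In each sheet, call obstacle the position of an outer end at a level $k\ge K$ that it uses. Let $V$ be the family of all other sets, and let $V_k=V\cap L_k$.*

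- **(O1)** *For shallow $k$, obstacles form at most a fraction $\delta_k$ of the neighbors in $L_k$ of any set of size $k\pm1$, where $\sum_k\delta_k\le C\rho$.*
- **(O2)** *Two obstacles of the same deep level are at distance more than $10r$.*
- **(O3)** *If $m$ is odd, $|V_h|$ is the same in both sheets in case (a), and is even in case (b).*

The proof is given in Appendix B.

### 6.3 The Remaining Rows

We call the ends of the remaining rows *walkers*. In a given sheet, let $\mathcal C_l$ be the set of walkers that use level $l$, so that $|\mathcal C_l|=|V_l|$ for $K\le l\le h$. When each walker has a random descending path in $V$, define the *load*

$$\Lambda_l(u)=\sum_{i\in\mathcal C_l}\Pr(i\text{ visits }u).$$

Let $D$ be the averaging operator on a level that deletes $r$ random elements from a set and then adds $r$ random elements. It is symmetric and stochastic, and its entries are $O(m^{-r})$.

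**Definition 6 (Rich family).** A *cluster* is a family of at most seven sets at pairwise distance at most 6. An *upper shift* of it adds to every member the same element, which lies in none of them. A *lower shift* deletes the same common element from every member. A *fan* consists of all upper shifts, or of all lower shifts, of one cluster. A family $A\subseteq L_{k-1}\cup L_k\cup L_{k+1}$ is *$\alpha$-rich* if every fan within these three levels has at least $\alpha m$ shifts contained in $A$.

Different shifts in a fan have no set in common. By (O1) and (O2), in the levels we consider, at least half of the $\Theta(m)$ shifts of any fan are contained in $V$.

**Proposition 7 (Starting state).** *Each walker $i$ can be given a start $x_i\in V_h$ and a Markov chain $P_i$ descending from $x_i$ within $V$ to level $K-1$, so that the two ends of a row have disjoint starts and, in each sheet:*

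- **(S1)** *The walkers of $\mathcal C_h$ have distinct starts.*
- **(S2)** *From any set $z$ it can reach, $P_i$ moves to each lower neighbor in $V$ with probability $\Theta(1/m)$, and visits any $u\subset z$ with probability $O\big(1/\binom{|z|}{|u|}\big)$.*
- **(S3)** *For $K\le l<h$, we have $\Lambda_l=1+O(m^{-1/4})$ on $V_l$ and $D\Lambda_l=D\mathbf 1_{V_l}+O(m^{-9})$ on $L_l$. If $l<h-1$, also $\Lambda_l=\Theta(1)$ on $V_{l+1}$.*
- **(S4)** *The family $\{x_i:i\in\mathcal C_{h-1}\}\cup V_{h-1}\cup V_{h-2}$ is $\Omega(1)$-rich.*

**Proposition 8 (Descent).** *From these starts, the walkers can be given descending paths in $V$ such that, for every $K\le k<h$, the walkers of $\mathcal C_k$ occupy distinct sets at level $k$.*

These propositions are proved in Appendices C and D.

**Proof of Theorem 2.** Use Proposition 5 for the outer rows. Every other row receives two descending paths with disjoint starts, and these extend to a permutation. Such a row uses no level below $K$ and avoids all obstacles. By (S1) and Proposition 8, there is no conflict between walkers either. ∎

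## 7. Conclusion

On a large ground set, chains can be packed with any rank sets that pass the count, with or without identifying complements. This determines the growth function of stumps on ordinal and real-valued features for all large samples, and their VC dimension for all large numbers of features. We have not proved Theorem 2 for small $m$, and we do not treat mixtures that include nominal features.

## Appendix A. Proof of three auxiliary lemmas

### A.1 Published results used

Besides the theorems of Hall and Birkhoff, we use the following.

**(R1) Local lemma** (Alon and Spencer, 2016, Lemma 5.1.1, with weights $e^{\gamma|B|}\Pr(B)$). Let $0<\gamma\le1$, and let each bad event $B$ depend on $|B|$ variables from an independent family. If, for each variable, the sum of $e^{\gamma|B|}\Pr(B)$ over the events involving it is at most $\gamma/2$, some outcome avoids all bad events.

**(R2) Concentration** (Boucheron et al., 2003). Let $f$ be a function of independent variables, and let $f^{(i)}$ be its value after resampling variable $i$. Suppose that $\sum_i\mathbb E'(f-f^{(i)})^2\le v$ at every outcome, where $\mathbb E'$ averages over the resampling. Then $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/(4v)}$.

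We also use Bernstein's inequality. A sum of independent variables in $[0,O(1/m)]$ with mean $O(1)$ deviates from its mean by more than $m^{-1/4}$ with probability $e^{-\Omega(\sqrt m)}$.

**(R3) Poisson approximation** (Le Cam, 1960). Suppose that independent objects each fall into at most one of several boxes, object $i$ falling into some box with probability $a_i$. The box counts are within total variation $\sum_ia_i^2$ of independent Poisson variables with the same means.

**(R4) Flows** (Gale, 1957). In an undirected graph with capacities, let $e$ be a function on the vertices with sum zero. It is the net outflow of a feasible flow if $|e(W)|$ is at most the capacity of the cut of $W$, for every vertex set $W$.

**(R5) Expansion** (from the eigenvalues of the Johnson scheme; see Godsil and Meagher, 2016). Let $y\subseteq x$ be a uniform pair with $|y|=k$ and $|x|=l$. If $S\subseteq L_k$ and $S'\subseteq L_l$ have densities $s$ and $s'$, then

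$$\Pr(y\in S,\ x\in S')\le ss'+\lambda\sqrt{ss'},\qquad\lambda^2=\frac{k(m-l)}{l(m-k)}.$$

The *Johnson graph* joins the sets of $L_k$ at distance 2. At least $m|W|(N_k-|W|)/N_k$ of its edges leave any $W\subseteq L_k$.

**(R6) Mixing** (Mihail, 1989). Let $P$ be a doubly stochastic $N\times N$ matrix with diagonal entries at least $1/2$. If $\sum_{i\in W,j\notin W}P(i,j)\ge\phi|W|$ whenever $|W|\le N/2$, then $|P^t(i,j)-1/N|\le Ne^{-\phi^2t/4}$.

### A.2 Selecting a good outcome

**Lemma 9.** *Consider independent variables together with:*

1. *bad events of probability at most $e^{-m^{1/3}}$, each involving $m^{O(1)}$ variables, with each variable involved in $m^{O(1)}$ events;*
2. *$2^{O(m)}$ sums $\sum_if_i$ of $2^{O(m)}$ terms, where $|f_i|\le b_i\le m^{-100}$ and $\sum_ib_i\le m^{60}$, each term involves at most $m^3$ variables, and each variable is involved in at most $m^3$ terms of a sum.*

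*Some outcome avoids the bad events and puts every sum within $m^{-11}$ of its mean.*

**Proof.** Sort the terms of each sum by decreasing $b_i$ and cut them into blocks of $m^{160}$ terms. The largest bound $b_B$ in a block $B$ is at most the average bound in the preceding block, so $\sum_Bb_B\le2m^{-100}$.

For the total of a block, (R2) holds with $v=m^{163}(2m^3b_B)^2$. It thus deviates by more than $m^{86}b_B$ with probability at most $2e^{-m^3/16}$. Add these $2^{O(m)}$ events to the bad ones and apply (R1), with $1/\gamma$ equal to the largest number of variables in an event. Each sum then deviates by at most $2m^{-14}$. ∎

### A.3 Rounding a fractional matching

**Lemma 10.** *Let $p=(p_i(y))$ be a doubly stochastic $N\times N$ matrix with $N\le2^m$. Suppose that every set $W$ of columns satisfies*

$$\sum_i\min\{p_i(W),1-p_i(W)\}\ge m^{-2}\min\{|W|,N-|W|\}.$$

*Consider at most $4^m$ weight functions $w$ with values in $[0,m^{-40}]$ and with $w(p):=\sum_{i,y}p_i(y)w(i,y)\le m$. Some permutation matrix $M$ within the support of $p$ satisfies $|w(M)-w(p)|\le m^{-10}$ for all of them.*

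**Proof.** Put $d_w=w(M)-w(p)$ and $\lambda=m^{12}$. Choose $M$ within the support of $p$ to minimize $\sum_w\cosh(\lambda d_w)$, and relabel the columns so that $M$ is the identity. Then $P=(M+p)/2$ satisfies (R6) with $\phi=m^{-2}/4$, since the flows into and out of $W$ are equal. For $t=m^7$ we get $|NP^{t-1}(j,i)-1|\le e^{-m^2}$.

Give each closed walk of length $t$ the weight $2N/t$ times the product of its transition probabilities. The total weight of the traversals of an arc $(i,j)$ with $i\ne j$ is

$$2NP(i,j)P^{t-1}(j,i)=p_i(j)(1\pm e^{-m^2}).$$

Splitting the walks into simple cycles and discarding loops gives cycles $Z$ of length at most $t$, with weights $c_Z\ge0$ and the same arc totals. Rotating $M$ along $Z$ changes $w(M)$ by $\Delta_Z=\sum_{(i,j)\in Z}(w(i,j)-w(i,i))$. With $a_w=w(p)+w(M)\le2m+|d_w|$, we have

$$|\Delta_Z|\le m^{-33},\qquad\sum_Zc_Z|\Delta_Z|\le2a_w,\qquad\sum_Zc_Z\Delta_Z=-d_w\pm e^{-m^2}a_w.$$

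No rotation decreases the potential. Sum these inequalities with weights $c_Z$, using $\cosh(x+u)\le\cosh x+u\sinh x+u^2\cosh x$ for $|u|\le1/2$. Writing $x_w=\lambda|d_w|$, we obtain

$$\sum_wx_w\sinh x_w\le\sum_w3m^{-9}a_w\cosh x_w\le\sum_w\frac{1+x_w}{10}\cosh x_w.$$

The function $x\sinh x-\frac{1+x}{10}\cosh x$ is at least $-1$ for $x\ge0$ and at least $e^x$ for $x\ge5$. Hence every $x_w$ is at most $2m$. ∎

### A.4 Correcting the loads of one level

**Lemma 11.** *Let $K\le k\le h$, and let $A\subseteq L_{k-1}\cup L_k\cup L_{k+1}$ be $\alpha$-rich with $\alpha m\ge2$. Put $F=A\cap L_k$ and $X=A\cap L_{k+1}$. For $W\subseteq F$, let*

$$\kappa(W)=m^{-2}\,\big|\{(y,y')\in W\times(F\setminus W):y\cup y'\in X\}\big|.$$

1. *We have $\min\{|W|,|F\setminus W|\}=O(\alpha^{-4}m\,\kappa(W))$.*
2. *Let $e:L_k\to\mathbb R$ vanish outside $F$ and have sum zero, and put $\varepsilon=\|e\|_\infty+m\|De\|_\infty$. There are numbers $\xi(z,y)=O(\alpha^{-4}\varepsilon/m)$, for $z\in X$ and $y\in F$ with $y\subset z$, such that $\sum_y\xi(z,y)=0$ and $\sum_z\xi(z,y)=-e(y)$.*

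**Proof.** Write $\kappa=\kappa(W)$. For $g:L_k\to\mathbb R$, let $\mathcal E(g)=m^{-2}\sum|g(y)-g(y')|$, summed over the Johnson edges. We first extend $\mathbf 1_W$ from $F$ to a function $g$ with $\mathcal E(g)=O(\alpha^{-4}\kappa)$.

For $j\le3$, let $\Gamma_j$ count the pairs $(y,y')\in W\times(F\setminus W)$ at distance $2j$. Join such a pair by a shortest path $u_0,\dots,u_{2j}$ alternating between $L_k$ and $L_{k+1}$. At least $\alpha m$ elements $a\notin y\cup y'$ satisfy $y+a,y'+a\in X$. For each of them, at least $\alpha m-1$ elements $b\ne a$ put every $u_t+a-b$ in $A$. Then

$$y,\quad u_0+a-b,\quad u_2+a-b,\quad\dots,\quad u_{2j}+a-b,\quad y'$$

is a path in $F$ whose consecutive unions lie in $X$, so it contains a pair counted by $\kappa$. The path is specified by $y$ and $2j+2$ elements. One of its edges determines two of these elements and, given the others, determines $y$. Each edge therefore lies on $O(m^{2j})$ of the paths, and $\Gamma_j=O(\alpha^{-2}m^{2j}\kappa)$.

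By richness, every $y\notin F$ has at least $\alpha m^2/2$ Johnson neighbors in $F$. Let $g(y)$ be the average of $\mathbf 1_W$ over them. Consider a Johnson edge with $s\le2$ endpoints outside $F$. Prolong it at these endpoints to independent random Johnson neighbors in $F$. Each resulting walk has length $s+1$ and probability at most $(2/(\alpha m^2))^s$. The variation of $g$ along the edge is at most the probability that $W$ separates the extremities of the walk.

By symmetry, two sets at distance $2j$ are joined by $O(m^{2s+2-2j})$ walks of length $s+1$. Thus

$$\mathcal E(g)=O\Big(\alpha^{-2}\sum_{j\le3}m^{-2j}\Gamma_j\Big)=O(\alpha^{-4}\kappa).$$

Let $\bar g$ be the mean of $g$. Applying (R5) to the superlevel sets of $g$ gives $\|g-\bar g\|_1\le2m\mathcal E(g)$, which proves part 1.

Next, route each transition of $D$ along a uniformly random shortest Johnson path. By symmetry each edge carries weight $O(m^{-2})$, so $\|g-Dg\|_1=O(\mathcal E(g))$. Consequently,

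$$|e(W)|=|\langle e,g-Dg\rangle+\langle De,g-\bar g\rangle|=O(\alpha^{-4}\varepsilon\kappa).$$

By (R4), $e$ is the net outflow of a flow on the pairs $y,y'\in F$ with $y\cup y'\in X$, of size $O(\alpha^{-4}\varepsilon m^{-2})$ on each pair. Take $\xi(z,y)$ to be the net inflow at $y$ along the pairs with union $z$. ∎

## Appendix B. Proof of the proposition on outer rows

### B.1 The levels below $K$

We proceed by induction on $k=1,\dots,K-1$. After step $k$, every row that uses a level at most $k$ has its first $k$ and last $k$ entries fixed. There is no conflict, and each $k$-set is the position of at most five ends over all sheets.

The *residue* of a set is the sum of its elements modulo $m$. Fix disjoint sets $E_1,E_2$ of $8K$ residues each. At step $k$, a row is *old* if it uses a level below $k$, and *new* if its lowest level is $k$.

An old left end has at least $6K$ extensions that have residue in $E_1$ and avoid the right end of its row. A $k$-set extends at most $5K$ ends. By Hall's theorem, the old left ends can be extended to distinct sets. We then extend the old right ends in the same way, using $E_2$.

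Call a $k$-set *free* in a sheet if no old end of that sheet using level $k$ occupies it. There are as many free sets as new ends using level $k$, and every set with residue outside $E_1\cup E_2$ is free. Let $t$ be the smaller of the two numbers of free sets in case (a), and half the number of free sets, rounded down, in case (b). At most $t$ new rows use level $k$ at both ends.

A uniform $k$-subset of a set of size at least $m-k$ has residue in a given set $U$ with probability $|U|/m\pm C\rho$. To see this, condition on all its elements but one. In particular, $\tau:=t/N_k\ge0.4$.

Choose two families $F_1,F_2$ of $t$ free sets as follows. In case (a), take one in each sheet, containing all sets with residue outside $E_1\cup E_2$. In case (b), take them disjoint, each containing $(1/2-C\rho)m$ whole residue classes. For every $k$-set, each $F_j$ then contains at least a fraction $\tau-C\rho$ of the $k$-sets disjoint from it.

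The disjointness graph between $F_1$ and $F_2$ has a perfect matching. Otherwise, Hall's theorem gives a set $S$ on one side whose neighborhood is smaller than both $|S|$ and $t/2$. With $s=|S|/N_k$, (R5) applied to complements yields $s(\tau-C\rho)\le s(\tau/2+2\rho)$, which is false for small $\rho$.

Place the new rows that use level $k$ at both ends on edges of this matching. For each other new row, place the end that uses level $k$ on a remaining free set. Place its other end on the image of that set under a fixed bijection of $L_k$ sending every set to a disjoint one. Order the entries within these sets arbitrarily. A set now holds at most one old end and four new ones, which completes the induction.

### B.2 The levels from $K$ to $h$

We have treated at most $2\sum_{k<K}N_k\le3N_{K-1}$ rows, and we declare them outer. If $m$ is odd, we obtain (O3) by declaring outer at most $3N_{K-1}$ further rows, each with exactly one end using level $h$.

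Complete the permutations of all outer rows independently and uniformly. For $K\le k\le h$ and $j=k-K+1$, the expected number of outer ends at a given $k$-set is at most

$$5\binom kj\Big/\binom{m-2K+2}j+\frac{6N_{K-1}}{N_k}\le11\Big(\frac k{m-2K}\Big)^j\le\lambda_k:=C\rho\,(0.6)^{k-K}.$$

Here we used $k/(m-2K)\le\min\{4\rho j,\ 0.51\}$.

A bad event specifies the positions, at one level $k$, of $s$ ends from different rows. There are three kinds:

1. $s=2$ and the positions coincide.
2. $s=2$, $k$ is deep, and the positions are at distance at most $10r$.
3. $k$ is shallow, the positions are among the $d$ neighbors in $L_k$ of one set of size $k\pm1$, and $s=1+\lceil20\lambda_kd+\log^2m\rceil$.

For a given row, the three kinds contribute to $\sum e^{|B|}\Pr(B)$ at most

$$C\rho,\qquad m^{O(1)}(0.6)^J,\qquad2Jm\max\frac{e^s(\lambda_kd)^{s-1}}{(s-1)!}\le2eJm\,2^{-\log^2m}.$$

So (R1) with $\gamma=1$ avoids them all. The two ends of one row are at distance $2k>10r$. Hence there is no conflict, (O2) holds, and (O1) holds with $\delta_k=20\lambda_k+(1+\log^2m)/K$. This proves Proposition 5. ∎

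## Appendix C. Proof of the proposition on the starting state

The following terms are used here and in Appendix D. For $K\le l<h$, a *fine test* is a number $\Lambda_l(u)$ with $u\in V_l\cup V_{l+1}$. A *coarse test* is a number $D\Lambda_l(u)$ with $u\in L_l$. Either is *located* at level $|u|$. Seen from level $k\ge|u|$, a test is *near* if it is fine and $k-|u|<r$, and *far* otherwise.

Under (S2), a walker known to pass through $y\in L_k$ contributes

$$O(m^{-r})\text{ to a far test},\qquad O(m^{|u|-k})\,\mathbf 1[y\supseteq u]\text{ to a near test}.\tag{1}$$

We first construct path laws that give the right loads from uniform starts. We then pair the middle sets, and finally choose the starts.

### C.1 The path laws

Fix a sheet, and consider a uniform monotone path from any set, within the levels $K$ to $h$. After its start, it meets a shallow obstacle with probability at most $C\rho$, by (O1). It meets a deep obstacle with probability $O(1/m)$, since by (O2) the first step contributes $O(1/m)$ and each later step $O(m^{-2})$. Also, $|V_l|/N_l$ is at least $1-C\rho$ for shallow $l$, and $1-O(m^{-r})$ for deep $l$.

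At first we ignore the deep obstacles. Put $V_l'=V_l$ for shallow $l$ and $V'_l=L_l$ for deep $l$. Let $U_l$ be the uniform law on descending paths from level $h$ to level $l$. Call a path *clean* if it contains no shallow obstacle.

**Claim.** *Let $K\le l\le K+2J$, and let $\nu$ be a law on $V'_l$ with $N_l\nu=1\pm\epsilon$ there. Suppose that $\epsilon\le C\rho$, and that $\epsilon\ge\rho$ if $l$ is shallow. There is a law on clean paths with uniform start and with end law $\nu$, whose density with respect to $U_l$ is $1\pm C\epsilon$ and depends only on the endpoints.*

To prove this, let $\gamma(x,y)$ be the $U_l$-mass of the clean paths from $x\in L_h$ to $y\in V'_l$. Give $x$ mass $1/N_h$ and $y$ mass $1/N_l$. At each vertex, the marginal of $\gamma$ differs from the desired one by at most $C\epsilon$ times the mass.

One side of any cut of this bipartite graph has masses $s,s'$ in the two levels with $s+s'\le1$. By (R5), the $\gamma$-weight of the cut is at least

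$$(1-C\rho)(s+s')-2\big(ss'+2\sqrt{\rho ss'}\big)\ge(s+s')/4.$$

By (R4), the marginals can be corrected by multiplying each $\gamma(x,y)$ by $1\pm C\epsilon$. This proves the claim.

All walkers whose lowest level is $l$ will share one law $\mu_l$, where we take $l=h$ for a walker that uses no level. Let $n_{k,l}\le N_k$ count the walkers of $\mathcal C_l$ with lowest level $k$. For $l\le K+2J$ we have $N_k/N_l\le(2\rho)^{l-k}$, and so $n_{l,l}=(1\pm C\rho)N_l$. For $l=K,\dots,K+2J$ in turn, obtain $\mu_l$ from the claim with

$$\nu(y)=\frac1{n_{l,l}}\Big(\frac{|V_l|}{|V'_l|}-\sum_{k<l}n_{k,l}\,\mu_k(\text{the path visits }y)\Big).$$

This has total mass 1. The earlier densities are at most 2, so the subtracted sum is at most $C\rho$ and the claim applies. For $l>K+2J$, take $\mu_l=U_l$.

Let $\epsilon_l$ be the maximum of $|d\mu_l/dU_l-1|$ over all paths. It is at most 1 for shallow $l$. For deep $l\le K+2J$, the claim gives $\epsilon_l\le C\sum_{k<l}(2\rho)^{l-k}\epsilon_k$. By induction, $\epsilon_l\le2^{K+J-1-l}$.

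The load of $\mathcal C_l$ on $V'_l$ is exactly $|V_l|/|V'_l|$ for $l\le K+2J$. For larger $l$, it differs from this value by at most $\sum_k\epsilon_kN_k/N_l=O(2^{-J})$. In all cases it is $1+O(m^{-r})$.

We now restore the deep obstacles. A walker with lowest level $l$ and start $x\in V_h$ follows $\mu_l$ conditioned on starting at $x$ and staying in $V$. It continues to level $K-1$ along a uniform path conditioned on staying in $V$. Given $x$, its density is $\Theta(1)$ on the paths in $V$ and is a product of functions of single positions. The law is therefore Markov. It satisfies (S2), because a uniform path from any set of $V$ stays in $V$ with probability at least $1/2$.

Suppose that the starts are uniform on $V_h$. A walker of $\mathcal C_l$ visits each set of $V_{l+1}$ with probability $\Theta(1/N_{l+1})$, so $\Lambda_l=\Theta(1)$ there.

Let $\chi(y)$ be the probability that a uniform path through $y$, from level $h$ to level $K$, contains a deep obstacle. The conditioning deletes the paths that meet such an obstacle, and multiplies the density of a remaining path with start $x$ by $1+O(\chi(x)+m^{-r})$. Hence, for $y\in L_l$ and a uniform $h$-set $x\supset y$,

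$$|\Lambda_l(y)-\mathbf 1_{V_l}(y)|=O\big(\chi(y)+\mathbb E[\chi(x)\mathbf 1_{V_h}(x)]+m^{-r}\big).$$

On $V_l$ this is $O(1/m)$.

After applying $D$, the first two terms are bounded by sums of $O(m)$ probabilities of the following form. Starting from some set, we add at least $r$ random elements, delete $s\ge0$ random elements, and ask for a deep obstacle. Each such probability is $O(m^{-r/2})$ by (O2):

- If $s\ge r/2$, condition on everything except the last $r/2$ deletions.
- If $s<r/2$, condition on the set before the last $r$ additions. At most one obstacle can be reached, and at least $r/2$ of its elements must be among those additions.

To summarize, uniform starts give, for $K\le l<h$,

$$\Lambda_l=1+O(1/m)\text{ on }V_l,\qquad\Lambda_l=\Theta(1)\text{ on }V_{l+1},\qquad D\Lambda_l=D\mathbf 1_{V_l}+O(m^{-99}).\tag{2}$$

### C.2 Pairing the middle sets

We partition the sets of $V_h$, over all sheets, into pairs of disjoint sets, which we call *seats*. In case (a), a seat must have one set in each sheet. For even $m$, we pair each set with its complement.

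Let $m$ be odd. Let $V^1,V^2$ be the families $V_h$ of the two sheets, with $V^1=V^2$ in case (b). Put $F=V^1$, and let $X$ consist of the complements of the sets in $V^2$. Then $|X|=|F|$ by (O3), and $X\cup F\cup L_{h-1}$ is $\Omega(1)$-rich by (O2).

Let each $z\in X$ spread a unit mass equally over its neighbors in $F$. The received mass minus 1 is $O(1/m)$, and vanishes except within distance 2 of a set missing from $F$ or $X$. Its average under $D$ is therefore $O(m^{2-r})$. Lemma 11 gives a doubly stochastic matrix on $V^1\times V^2$, supported on the disjoint pairs, with entry $(2+o(1))/m$ on each. In case (a), Birkhoff's theorem gives the seats.

In case (b), symmetrizing gives a fractional perfect matching of the disjointness graph on $V_h$, which has even order. By Edmonds (1965), a perfect matching exists if every odd set $W$ has cut weight at least 1. We may assume that $3\le|W|\le|V_h|/2$.

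A pair counted by $\kappa(W)$ has a common neighbor in this graph and so yields a cut edge. Each cut edge arises from at most $2m$ pairs. By Lemma 11, the cut weight is $\Omega(\kappa(W))=\Omega(|W|/m)$, which suffices if $|W|\ge m^{3/2}$. For smaller $W$, note that the graph has no 4-cycle. Thus $W$ spans $O(|W|^{3/2})=o(m|W|)$ edges, and its cut weight is $(1-o(1))|W|\ge1$.

### C.3 Choosing the starts

We group the non-outer rows into *parties*. A row that uses level $h$ at both ends is a party. The rows that use it at one end are paired into parties, a left end with a right end in case (a). These parties are as numerous as the seats and form the first *batch*. Every other row is a party by itself. After adding empty rows, these form further batches of the same size, for a total of at most $m$ batches.

When a party takes a seat, the two ends of each of its rows start at the two sets of the seat, and ends using level $h$ start at different ones. The sheets determine the arrangement in case (a). In case (b), we choose one of the two arrangements uniformly. Seating each batch bijectively gives disjoint starts and (S1). A uniformly random seat gives each walker a uniform start.

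A graph of maximum degree $\Delta$ has a proper coloring with any number of colors above $\Delta$ in which class sizes differ by at most one (Hajnal and Szemerédi, 1970). We can therefore divide the seats into *groups* of between $m^{50}$ and $2m^{50}$ seats, so that sets from different seats of a group are at distance more than $10r$.

For each test, seen from level $h$, weight a party and a seat by the expected contribution of the party at a uniform seat of the same group. At most one seat of a group matters for a near test, so (1) shows that all weights are $O(m^{-50})$. Apply Lemma 10 to each batch, with the constant matrix. This assigns the parties to groups.

Now seat the parties uniformly within their groups, independently for each batch and group. The mean of every test is within $m^{-9}$ of its value in (2). We select the outcome by Lemma 9, with one variable for each batch and group.

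- A near test located below level $h$ is a sum of independent terms of size $O(1/m)$. Bernstein's inequality bounds the probability that it deviates by more than $m^{-1/4}$.
- A far test is a sum of independent terms of size $O(m^{-150})$, each at most $4m^{50}$ times its mean. It qualifies as a sum in Lemma 9.
- Each $y\in V_h$ receives $\Theta(1)$ walkers of $\mathcal C_{h-1}$ on average, and at most two from each batch. It thus receives one with probability $\Omega(1)$. The $h$-sets of a fan lie in different groups, so these events are independent. A given fan therefore violates (S4) with probability $e^{-\Omega(m)}$.

Each bad event involves $m^{O(1)}$ variables, and conversely. The selected outcome satisfies (S3) and (S4), which proves Proposition 7. ∎

## Appendix D. Proof of the proposition on the descent

Fix a sheet. Put $\zeta=1-1/e$, let $t_*$ be the least integer with $\zeta^{t_*}\le m^{-1/500}$, and put $\theta_*=\zeta^{t_*}$.

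We treat the levels $k=h-1,\dots,K$ in turn. When level $k$ begins, each walker $i$ stands at a set $z_i\in V_{k+1}$ and has a law for the rest of its path. Tests are computed from these laws. We maintain three properties.

- **(H1)** The next step of $i$ has law $(1+O(\theta_*))P_i(z_i,\cdot)$, and $i$ follows $P_i$ afterwards.
- **(H2)** Tests located at levels at most $k$ have moved from their starting values by $O(\theta_*)$ if fine, and by $O(m^{-9})$ if coarse.
- **(H3)** The family $\{z_i:i\in\mathcal C_k\}\cup V_k\cup V_{k-1}$ is $\alpha_0$-rich, for a constant $\alpha_0>0$.

We will show that treating level $k$ moves a test located below it by $O(\theta_*)$ if the test is near, and by $O(m^{-10})$ if it is far. A test is near for at most $r$ levels, so this preserves (H2).

The constants do not grow from level to level. Those of Proposition 7 determine $\alpha_0$ and the constants in these two bounds. These determine the constants in (H2), which in turn determine the one in (H1).

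### D.1 Plans and stages

The *plan* $\psi_i$ of a walker is the joint law of its positions at levels $k$ and $k-1$. Let $p_i$ be its marginal at level $k$. A walker is *settled* once its position at level $k$ is fixed.

We pass through stages $t=0,\dots,t_*$. Let $I\subseteq\mathcal C_k$ be the set of unsettled, or *active*, walkers. The other walkers of $\mathcal C_k$ occupy distinct sets, and the remaining *free* sets form $F\subseteq V_k$. With $\theta=\zeta^t$ and $\alpha=\alpha_0\theta^8$, stage $t$ satisfies:

- **(I1)** $\psi_i(y,u)=(1+O(\theta_*))\,\theta^{-1}P_i(z_i,y)P_i(y,u)\mathbf 1_F(y)$ for $i\in I$.
- **(I2)** $\{z_i:i\in I\}\cup F\cup V_{k-1}$ is $\alpha$-rich.
- **(I3)** Every $(k-1)$-set has at most $\theta m+3m^{3/4}$ free neighbors.
- **(I4)** $\sum_{i\in I}p_i(y)=1$ for every $y\in F$.

By (I1) and (I4), each free set lies below $O(m)$ active walkers.

### D.2 Balancing by reordering two deletions

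Assume (I1) and (I2). We show how to obtain (I4). Apply Lemma 11 to $e=\Lambda_k-\mathbf 1_{V_k}$ on $L_k$, which vanishes outside $F$ and has sum zero. At each $z\in\{z_i:i\in I\}$, choose one active walker. We will add $\xi(z,\cdot)$ to its marginal $p$.

Write $\psi(a,b)$ for the probability that this walker deletes $a$ and then $b$. Let $y=z-a$ and $y'=z-a'$ be distinct free sets. By (I2) applied to $\{z,y,y'\}$, at least $\alpha m$ elements $b$ satisfy $z-b\in F$ and $y-b,\ y'-b\in V_{k-1}$.

Divide the signed amount $p(y)\xi(z,y')$ equally among these $b$. Transfer the share of $b$ from $\psi(a,b)$ to $\psi(b,a)$, and also from $\psi(b,a')$ to $\psi(a',b)$. This moves the amount from $p(y)$ to $p(y')$. Doing so for all ordered pairs adds $\xi(z,\cdot)$ to $p$, since $\sum_y\xi(z,y)=0$.

Each transfer only reorders two deletions. The law at level $k-1$ is therefore unchanged, and so is every test located below level $k$.

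The amounts involving a given $y$ have total absolute value $O(\max|\xi|)$, because $p$ is within a constant factor of uniform on its support. The entry $\psi(a,b)$ is affected only by pairs involving $z-a$ or $z-b$, each through a share of at most $1/(\alpha m)$. All affected entries are $\Omega(m^{-2})$ by (I1). Hence balancing multiplies each entry of a plan by

$$1+O(\alpha^{-5}\varepsilon),\qquad\varepsilon=\|e\|_\infty+m\|De\|_\infty.\tag{3}$$

At the beginning of level $k$, we have $\alpha=\alpha_0$, and $\varepsilon=O(\theta_*)$ by (S3) and (H2). One balancing thus gives stage 0.

### D.3 One round of proposals

Every active walker independently *proposes* a set drawn from $p_i$. A walker that is the only proposer of its set settles there. The other active walkers, and the free sets on which none of them settles, *survive*. They form $I'$ and $F'$.

**Survival probabilities.** Any $s\le7$ given active walkers and free sets all survive with probability

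$$\zeta^s+O(1/(\theta m)).\tag{4}$$

Indeed, except with probability $O(1/(\theta m))$, the given walkers propose distinct sets that differ from the given sets. By (I4) and (R3), the numbers of other proposals at these $s$ sets are, up to the same error, independent Poisson variables of mean 1. A walker survives if its count is not 0, and a set survives if its count is not 1. Both events have probability $\zeta$.

**Concentration.** Let $f$ be a function of the matching of newly settled pairs. Suppose that adding or removing $(i,y)$ changes $f$ by at most $c(i)+c(y)$. Then (R2) holds with

$$v=O\Big(\sum_ic(i)^2+\sum_yc(y)^2\Big).\tag{5}$$

To see this, resample the proposal of $i$ from $y$ to $y'$. This can only remove $(i,y)$, add $(j,y)$ where $j$ is the sole other proposer of $y$, remove a settled pair $(j',y')$, or add $(i,y')$. In the sum over $i$, a given $y$ or $j$ occurs at most twice. By (I4), a given $y'$ or $j'$ occurs with total probability at most 1.

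In particular, $v=O(1/(\theta m))$ for each of the following quantities:

1. $p_i(F')$, for $i\in I$;
2. $\sum_{i\in I'}p_i(y)$, for $y\in F$;
3. the number of neighbors in $F'$ of a $(k-1)$-set, divided by $m$;
4. the number of shifts of a fan that lie in the family of (I2) and survive, divided by $m$.

In the last item, we designate one active walker at each occupied $(k+1)$-set. A shift survives if its free sets and designated walkers do. Each quantity is within $m^{-1/4}$ of its mean, except with probability at most $e^{-m^{1/3}}$. By (4), the first two have mean $\zeta+O(1/(\theta m))$.

**Unbiased new plans.** Let $\hat p_i$ be the point mass at the proposal if $i$ settles, and $p_i\mathbf 1_{F'}/\max\{p_i(F'),1/2\}$ otherwise. Then

$$\mathbb E\hat p_i(y)=p_i(y)\big(1/e+\zeta^2/\zeta+O(m^{-1/4})\big).$$

The bias $\beta_i=p_i-\mathbb E\hat p_i$ thus satisfies $\beta_i(y)=O(m^{-1/4}p_i(y))$ and $0\le\sum_y\beta_i(y)\le e^{-m^{1/3}}$. We remove it by setting

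$$p'_i(y)=\hat p_i(y)+\sum_{y'\ne y}\frac{\mathbf 1[i,y,y'\text{ survive}]}{\Pr(i,y,y'\text{ survive})}\big(\beta_i(y)p_i(y')-\beta_i(y')p_i(y)\big).$$

The added term is $O(m^{-1/4}p_i(y))$, sums to zero over $y$, and vanishes unless $i$ and $y$ survive. Moreover, $\mathbb Ep'_i=(1-\sum_y\beta_i(y))\,p_i$.

The new plan has marginal $p'_i$ and the old conditional law of the second step. Let $w(i,y)$ be the contribution of $i$ to a test given that it passes through $y$. These weights satisfy (1). The new contribution of the active walkers is $\sum_{i,y}p'_i(y)w(i,y)$, and its mean is the old contribution up to $O(e^{-m^{1/3}})$.

**Near tests.** Consider a near test at $u$ with $|u|<k$. By (1), $w(i,y)\le b(y)$, where $b(y)=O(m^{|u|-k})\mathbf 1[y\supset u]$ and $\sum_yb(y)^2=O(1/m)$. Put

$$b(i)=\sum_yp_i(y)b(y),\qquad b'(y)=\sum_{i\in I}p_i(y)b(i).$$

By Jensen's inequality and (I4), the squares of each of these also sum to $O(1/m)$.

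A walker $i$ contributes $O(b(i))$ if it survives, and at most $b(y)$ if it settles at $y$. Changing the status of $y$ changes the contribution of a surviving walker $j$ by $O(p_j(y)(b(y)+b(j)))$. So (5) applies with $c(i)=O(b(i))$ and $c(y)=O(b(y)+b'(y))$. The test deviates by more than $m^{-1/4}$ with probability $e^{-\Omega(\sqrt m)}$.

**Far tests.** These include the coarse tests located at level $k$. The term of walker $i$ is bounded by $b_i=2\max\{w(i,y):p_i(y)>0\}=O(m^{-r})$. Since $p_i=\Omega(1/m)$ on its support and the test is $O(1)$, we have $\sum_ib_i=O(m)$. Each term involves $O(m^2)$ proposals, and conversely. Far tests therefore qualify as sums in Lemma 9.

**The next stage.** Every bad event above involves only walkers within bounded distance of one set, so Lemma 9 applies. In the selected outcome, near tests located below level $k$ move by $O(m^{-1/4})$ and far tests by $O(m^{-11})$.

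For $i\in I'$, the function $p'_i$ is a probability law equal to $(1+O(m^{-1/4}))\,p_i\mathbf 1_{F'}/\zeta$. Property (I2) persists because $\zeta^7\alpha m-O(m^{3/4})\ge\zeta^8\alpha m$. Property (I3) persists because $3\zeta+1<3$.

The load error at level $k$ was zero before the round. It now satisfies $\|e\|_\infty=O(m^{-1/4})$ and $\|De\|_\infty=O(m^{-11})$. Since $\alpha^{-5}=O(m^{0.08})$, balancing restores (I4) and, by (3), changes plans by a factor $1+O(m^{-1/6})$. There are $O(\log m)$ rounds, so (I1) persists as well.

### D.4 Additions to the first round

In the first round, every walker outside $\mathcal C_k$ also settles, at an independent set drawn from $p_i$. This preserves the means of all tests. The terms of these walkers are added to the sums of the far tests.

Bernstein's inequality controls their contribution to a near test to within $m^{-1/4}$. This event involves $m^{O(1)}$ walkers, since each nonzero contribution is $\Omega(m^{-r})$.

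If $k>K$, we also secure (H3) for the next level. At stage 0, we have $\Lambda_{k-1}=\Theta(1)$ on $V_k$ by (S3), (H2) and (3). Apply (R3), counting separately the walkers of $\mathcal C_k\cap\mathcal C_{k-1}$, of $\mathcal C_k\setminus\mathcal C_{k-1}$ and of $\mathcal C_{k-1}\setminus\mathcal C_k$. It shows that any seven or fewer sets of $V_k$ all receive a settled walker of $\mathcal C_{k-1}$ with probability $\Omega(1)$.

Hence every fan within the levels $k-2,k-1,k$ has, on average, $\Omega(m)$ shifts that lie in $V$ and whose $k$-sets all receive such a walker. For this count, (R2) holds with $v=O(m)$. The walkers of $\mathcal C_k$ are covered by (5). A walker of $\mathcal C_{k-1}\setminus\mathcal C_k$ affects a set only if it was the sole such walker there or if it moves there, which contributes $O(1)$ per set.

For a small enough constant $\alpha_0$, the count falls below $\alpha_0m$ with probability $e^{-\Omega(m)}$. We include these bad events when applying Lemma 9 in the first round.

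### D.5 Completing the level

At stage $t_*$, the matrix $(p_i(y))$ on $I\times F$ is doubly stochastic. By (I1), (I2) and Lemma 11, every $W\subseteq F$ satisfies

$$\sum_{i\in I}p_i(W)\big(1-p_i(W)\big)=\Omega(\kappa(W))\ge m^{-2}\min\{|W|,|F\setminus W|\}.$$

Lemma 10 therefore settles the active walkers bijectively on $F$, moving each far test by at most $m^{-10}$.

For a near test located below level $k$, the contribution of these walkers is at most $\sum_{y\in F}b(y)$, both before and after. By (I3), this is $O(\theta_*)$. Together with the rounds, this gives the announced bounds $O(\theta_*)$ and $O(m^{-10})$, and hence (H2).

The conditional law of a walker's second step started as $P_i$ and was changed only by balancing. By (3), the total change is a factor $1+O(\theta_*)$, which gives (H1) for the next level. Property (H3) was obtained in Section D.4.

The walkers of $\mathcal C_k$ now occupy distinct sets of $V_k$. Continuing down to $k=K$ proves Proposition 8. ∎
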